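\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ww}{\mathsf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Two-sided Wasserstein bounds for Gaussian Wishart matrices\\
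with arbitrary row and column correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mathcal X_{n,d}$ be an $n\times d$ Gaussian matrix with separable covariance, given by a row covariance function $r$ and a column covariance function $s$. For all $n,d,r,s$, we bound from above and from below the Wasserstein distance between the normalized Wishart matrix of $\mathcal X_{n,d}$ and the Gaussian matrix with the same covariance. Both bounds are given by one explicit function of the two covariance spectra. They differ by a universal factor and by the numerical value of a threshold that defines the outlying eigenvalues. We also show that the inequality of Nourdin and Pu, proved for $\|r\|_{\ell^1(\Z)}<\sqrt6/2$, holds for every $r$ with a smaller constant. When $s\in\ell^{4/3}(\Z)$ our bounds match. If moreover $n\le d$, the distance has order $\sqrt{n^3/d}$ when the spectral measure of $r$ has a nonzero absolutely continuous part, and a smaller order as $n\to\infty$ otherwise. The proofs use entry-by-entry couplings and information percolation.
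\end{abstract}

\section{Introduction and main results}

Let $r,s:\Z\to\R$ be covariance functions with $r(0)=s(0)=1$, and let $\mathcal X_{n,d}=(X_{ij})$ be a centered Gaussian $n\times d$ matrix with
\[
\E[X_{ij}X_{i'j'}]=r(i-i')\,s(j-j').
\]
Put $R=(r(i-i'))_{i,i'\le n}$ and $S=(s(j-j'))_{j,j'\le d}$. We compare the normalized Wishart matrix
\[
\widetilde{\mathcal W}_{n,d}=d^{-1/2}\big(\mathcal X_{n,d}\mathcal X_{n,d}^T-dR\big)
\]
with the centered Gaussian symmetric matrix $\mathcal G^{r,s}_{n,d}$ whose entries have the same covariances. For $p=1,2$ and random matrices $\mathcal X,\mathcal Y$ of the same size, let
\[
d_{{\rm W}_p}(\mathcal X,\mathcal Y)=\inf\big(\E\|\mathcal X-\mathcal Y\|_{\HS}^p\big)^{1/p},
\]
where the infimum is over all couplings. By duality, $d_{{\rm W}_1}$ is the distance defined by $1$-Lipschitz test functions. We write
\[
\DD_p=d_{{\rm W}_p}\big(\widetilde{\mathcal W}_{n,d},\mathcal G^{r,s}_{n,d}\big),\qquad\text{so that}\quad \DD_1\le\DD_2 .
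\]
Nourdin and Pu \cite[Theorem 1.1]{NPu} proved that if $\|r\|_{\ell^1(\Z)}<\sqrt6/2$, then
\begin{equation}\label{NPu}
\DD_1\le\frac{\|r\|_{\ell^1(\Z)}^{3/2}}{3-2\|r\|_{\ell^1(\Z)}^2}
\sqrt{\frac{32n^3}{d}\Big(\sum_{|k|\le d}|s(k)|^{4/3}\Big)^3}.
\end{equation}

We ask how $\DD_1$ depends on $r$ and $s$ when nothing is assumed about them. Let $\rho_1\ge\dots\ge\rho_n\ge0$ be the eigenvalues of $R$, let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be those of $S/\|S\|_{\HS}$, and let $\sigma^2=d^{-1}\tr S^2\ge1$. For $j\le k$ and $\theta>0$, set
\begin{equation}\label{alphagamma}
\alpha_j=\sum_a\lambda_a^2\min(1,\sqrt j\,\lambda_a),\qquad
\gamma^\theta_{jk}=\sum_{a:\ jk\lambda_a^4>\theta}\lambda_a^2\min(1,j\lambda_a^2),
\end{equation}
and
\[
\Phi_\theta=\sum_{1\le j\le k\le n}\rho_j\rho_k\big(\alpha_j^2+\gamma^\theta_{jk}\big).
\]
Throughout, $\theta_0=10^{-3}$ and $\theta_1=10^8$. These values are not optimized.

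\begin{theorem}\label{main}
There are universal constants $c,C>0$ such that, for all $r,s$ and all $n,d\ge1$,
\[
c\,\sigma^2\,\Phi_{\theta_1}\le\DD_1^2\le\DD_2^2\le C\,\sigma^2\,\Phi_{\theta_0}.
\]
\end{theorem}

The first step of the proof gives a bound with an explicit constant. It involves
\[
T_n=\sum_{j,k=1}^n\min(j,k)\rho_j\rho_k=\sum_{i=1}^n\Big(\sum_{j\ge i}\rho_j\Big)^2 .
\]
The $\rho_j$ are nonincreasing with average $1$, so $\sum_{j\ge i}\rho_j\le n-i+1$, with equality for $i=1$. Hence
\begin{equation}\label{Tn}
n^2\le T_n\le n(n+1)(2n+1)/6 .
\end{equation}
The lower value is attained for $r\equiv1$ and the upper value for independent rows.

\begin{theorem}\label{explicit}
For all $r,s$ and all $n,d\ge1$,
\[
\DD_2\le\sqrt{\frac{64T_n-60n^2}{d}\cdot\frac{\tr S^4}{\tr S^2}}
\le\sqrt{\frac{22n^3}{d}\Big(\sum_{|k|\le d}|s(k)|^{4/3}\Big)^3}.
\]
\end{theorem}

We next list cases in which Theorem \ref{main} gives the exact order. Write $r(k)=\int_{[0,1)}e^{2\pi\mathrm ikx}\nu_r(dx)$. Let $f$ be the density of the absolutely continuous part of $\nu_r$, and let $f^*$ be its nonincreasing rearrangement. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

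\begin{corollary}\label{cor}
Let $p\in\{1,2\}$.
\begin{itemize}
\item[(1)] If $n\lambda_1^2\le1/32$, then, with universal constants,
\[
\DD_p\asymp\sqrt{\frac{T_n}{d}}\;\frac{\tr S^3}{\tr S^2}.
\]
\item[(2)] If $s\in\ell^{4/3}(\Z)$, then for all $r,n,d$, with constants depending only on $\|s\|_{\ell^{4/3}(\Z)}$,
\[
\DD_p^2\asymp\sum_{j\le k}\rho_j\rho_k\min(1,j/d).
\]
In particular, $\DD_p\asymp\sqrt{T_n/d}$ for $n\le d$.
\item[(3)] For fixed $r$, $T_n/n^3\to\int_0^1(\int_x^1f^*)^2dx$. Hence, for $s\in\ell^{4/3}(\Z)$ and $n\le d$, the distance $\DD_p$ has order $\sqrt{n^3/d}$ if $\int f>0$, and is $o(\sqrt{n^3/d})$ as $n\to\infty$ if $\int f=0$.
\item[(4)] If $\int f>0$, then for all $s,n,d$, with constants depending only on $r$,
\[
\min(1,\DD_p)\asymp\min\Big(1,\sqrt{\frac{n^3}{d}}\;\frac{\tr S^3}{\tr S^2}\Big).
\]
The upper bound holds for every $r$, with a universal constant.
\end{itemize}
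\end{corollary}

\begin{remark}\label{rem}
\begin{itemize}
\item[(1)] The prefactor in \eqref{NPu} is at least $1$, so Theorem \ref{explicit} implies \eqref{NPu}. It allows $r$ to be nonsummable and $R$ to be singular. Young's inequality gives $\tr S^3\le d\|s\|^3_{\ell^{3/2}(\Z)}$. Thus, by Corollary \ref{cor}(4), $\min(1,\DD_2)=O(\sqrt{n^3/d})$ for every $r$ and every $s\in\ell^{3/2}(\Z)$.

\item[(2)] The proof of Theorem \ref{main} does not use stationarity. The theorem holds for any correlation matrices $R$ and $S$.

\item[(3)] Correlating both rows and columns creates transitions at new scales. Let $1\ll p\ll n$ with $p$ dividing $n$. Take $r(k)=t\one_{k=0}+(1-t)\one_{p\mid k}$, with $t$ chosen so that $\rho_1=\dots=\rho_p$ and $\rho_j=pn^{-3/2}\rho_1$ for $j>p$. Take $s$ constant off the origin and $d$ so large that only $\lambda_1$ matters in \eqref{alphagamma}. Summing separately over $k\le p$, over $j\le p<k$ and over $j>p$, one finds for both thresholds that $\Phi_\theta\asymp\rho_1^2p^3\lambda_1^6$ if $pn\lambda_1^4=\theta_0$, and $\Phi_\theta\asymp\rho_1^2p^{7/2}\lambda_1^6$ if $pn\lambda_1^4=4\theta_1$. The distance therefore grows by a factor of order $p^{1/4}$ as $\lambda_1$ crosses the scale $(pn)^{-1/4}$. This is the scale of the outlier transition for $p\times n$ matrices \cite{BBP,BN}.

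\item[(4)] Theorem \ref{main} locates such transitions only up to a universal factor in $\lambda$. Inside a transition window, $\Phi_{\theta_0}/\Phi_{\theta_1}$ can be large, and there we do not determine the order of the distance.
\end{itemize}
\end{remark}

For independent entries, the threshold $d\asymp n^3$ was found in \cite{BDER,JL}; see \cite{BG,FK} for non-Gaussian entries. For independent rows, bounds governed by $n^3\sum\lambda_a^4$ are due to Eldan and Mikulincer \cite{EM} in relative entropy, and to Nourdin and Zheng \cite{NZ} and Mikulincer \cite{M} in Wasserstein distances. Brennan, Bresler and Huang \cite{BBH22} showed that $n^{3/2}\sum\lambda_a^3\to0$ is the sharp condition in total variation, for independent rows and with the diagonal removed. A Wasserstein bound for independent rows extends to correlated rows at the price of a factor $\|R\|_{\op}$, which may be as large as $n$. For independent columns and invertible $R$, Gaunt and Ouimet \cite[Proposition 4.1]{GO} give a bound that involves $\|R^{-1}\|_{\op}$ and has order $\sqrt{n^5/d}$ when $R=I$. We know of no earlier result that gives the sharp dependence on $R$.

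The condition on $r$ in \eqref{NPu} serves to invert a covariance matrix. We avoid this inversion. In an eigenbasis of $R$, the row correlation only puts the weight $\rho_j\rho_k$ on the entry $(j,k)$. We construct one coupling, the same for all $R$, which is most accurate on the entries of largest weight. It is the Knothe--Rosenblatt coupling, as in \cite{Tal}, with the entries ordered by the product $jk$. Its cost is estimated by the information percolation method of Abbe and Boix-Adser\`a \cite{AB} and Polyanskiy and Wu \cite{PW}. From \cite{BBH22} we take the ideas of replacing the lower part of the spectrum by Gaussian noise and of treating the other eigenvalues one at a time. The lower bound uses large singular values, together with the triangle and four-cycle statistics of \cite{BDER,BBH21}.

\section{Preliminaries}

The letters $c,C$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. A GOE matrix is symmetric, with independent $\N(0,1)$ entries above the diagonal and $\N(0,2)$ entries on it.

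Let $\mu$ be a vector with nonnegative coordinates and $|\mu|\le1$. Define
\begin{equation}\label{Y}
Y^\mu=\sum_a\mu_a\big(\zeta^a(\zeta^a)^T-I_n\big)+\sqrt\tau\,\Gamma,\qquad\tau=1-|\mu|^2,
\end{equation}
where the vectors $\zeta^a\sim\N(0,I_n)$ and the GOE matrix $\Gamma$ are independent. We put $z_i=(\zeta^a_i)_a$ and $D=\diag(\mu)$. The matrix $Y^\mu$ is centered and has the covariance of a GOE matrix $G$. Since $\mathcal X_{n,d}$ has the law of $R^{1/2}ZS^{1/2}$ with $Z$ standard Gaussian, orthogonal invariance gives
\begin{equation}\label{reduction}
\DD_p=\sigma\,d_{{\rm W}_p}\Big(\big(\sqrt{\rho_j\rho_k}\,Y^\lambda_{jk}\big)_{j,k},\big(\sqrt{\rho_j\rho_k}\,G_{jk}\big)_{j,k}\Big).
\end{equation}

Define $\alpha_j(\mu)$ and $\gamma^\theta_{jk}(\mu)$ by \eqref{alphagamma} with $\mu$ in place of $\lambda$, and put
\[
\kappa_p(\mu)=\sum_a\mu_a^p,\qquad\beta_j(\mu)=\sum_a\mu_a^2\min(1,j\mu_a^2).
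\]
We omit the argument when it is clear. The definitions and the Cauchy--Schwarz inequality give
\begin{equation}\label{elem}
\max(\alpha_j^2,\gamma^\theta_{jk})\le\beta_j\le\min(1,j\kappa_4),\qquad\kappa_3^2\le\kappa_4\le\beta_j .
\end{equation}

We use the Gaussian Poincar\'e inequality and the equivalence of moments of Gaussian polynomials \cite{NP}, as well as the following facts.
\begin{itemize}
\item[(F1)] If $F$ is centered and $\E[F\varphi(F)]=\E[V\varphi'(F)]$ for all smooth test functions $\varphi$, then $d_{{\rm W}_2}(F,\N(0,1))\le\|V-1\|_2$ \cite[Proposition 3.1]{LNP}.
\item[(F2)] If $F$ has density $L$ with respect to the law of $\xi\sim\N(0,1)$, then $d_{{\rm W}_2}(F,\xi)^2\le2\E[L(\xi)\log L(\xi)]\le2\|L(\xi)-1\|_2^2$ \cite{Tal}.
\item[(F3)] A standard Gaussian $p\times q$ matrix has expected operator norm at most $\sqrt p+\sqrt q$. For independent $\xi^a\sim\N(0,I_j)$, the operator norm of $\sum_a\nu_a(\xi^a(\xi^a)^T-I_j)$ is at most $C(\sqrt j|\nu|+j\max_a|\nu_a|)$ in $L^8$. The latter bound follows from Bernstein's inequality and a union bound over a $1/4$-net of the sphere. See \cite{V} for these tools.
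\end{itemize}

For real random variables $F,F'$ and a $\sigma$-field $\F$, let $\ww(F,F'\mid\F)$ be the $L^2$ norm of the $d_{{\rm W}_2}$ distance between their conditional laws given $\F$. It satisfies the triangle inequality and is at most $\|F-F'\|_2$. It can only increase when $\F$ is enlarged, because a mixture of couplings is a coupling of the mixtures.

\begin{lemma}\label{mixture}
Let $\xi\sim\N(0,1)$ be independent of $(m,v)$, where $v\ge-1$, and assume that $\Xi=|m|^3+|mv|+v^2$ is in $L^2$. Then
\[
d_{{\rm W}_2}\big(m+\sqrt{1+v}\,\xi,\ \xi\big)\le C\big(|\E m|+|\E(m^2+v)|+\|\Xi\|_2\big).
\]
\end{lemma}

\begin{proof}
On the event $\{\max(|m|,|v|)>1/2\}$ we have $|m|+m^2+|v|\le C\Xi$. Setting $(m,v)=(0,0)$ on this event changes $m+\sqrt{1+v}\,\xi$ by at most $C\|\Xi\|_2$ in $L^2$, and changes the two expectations by at most $C\|\Xi\|_2$. So we may assume $|m|,|v|\le1/2$.

The density $L_{m,v}$ of $\N(m,1+v)$ with respect to $\N(0,1)$ is a smooth function of $(m,v)\in\R\times(-1,1)$ with values in $L^2(\N(0,1))$. By Taylor's formula,
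\[
\big\|L_{m,v}(x)-1-mx-\tfrac12(m^2+v)(x^2-1)\big\|_{L^2(\N(0,1))}\le C\,\Xi .
\]
Average over $(m,v)$ and apply (F2).
\end{proof}

\section{Proof of Theorem \ref{explicit}}

The following coupling adapts the Bartlett decomposition to unequal weights. Related uses of Gram--Schmidt orthogonalization appear in \cite{BBN,BH}.

\begin{lemma}\label{GS}
If $|\mu|=1$, then $Y=Y^\mu$ can be coupled with a GOE matrix $G$ so that
\[
\E(Y_{jk}-G_{jk})^2\le(64j-60)\,\kappa_4\qquad\text{for all }j\le k .
\]
\end{lemma}

\begin{proof}
Append zeros to $\mu$ so that it has at least $n$ coordinates. Define orthonormal vectors $e_1,\dots,e_n$ recursively by
\[
x_j:=(I-P_{j-1})Dz_j=|x_j|e_j,
\]
where $P_j$ is the orthogonal projection on the span of $e_1,\dots,e_j$. If $x_j=0$, choose $e_j$ as a measurable function of $e_1,\dots,e_{j-1}$. Put $t_j=\tr(P_jD^2)\in[0,1]$ and $\eta_j=1-(1-t_j)^2$. For fixed $j$, let $\E'$ denote expectation given $z_1,\dots,z_{j-1}$, and write $P=P_{j-1}$, $t=t_{j-1}$ and $\omega=\sqrt{1-t}$.

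We have $\E'|x_j|^2=\omega^2$ and $\E'|Dx_j|^2=\|D(I-P)D\|_{\HS}^2\le\kappa_4$. By the Poincar\'e inequality,
\[
\E'(|x_j|-\omega)^2=2\omega(\omega-\E'|x_j|)\le2\big(\omega^2-(\E'|x_j|)^2\big)\le2\|D\|_{\op}^2 .
\]
Since $\omega|De_j|\le|Dx_j|+\|D\|_{\op}\big||x_j|-\omega\big|$ and $\|D\|_{\op}^4\le\kappa_4$, we get $\E[\omega^2|De_j|^2]\le(1+\sqrt2)^2\kappa_4\le6\kappa_4$. Also $\eta_j-\eta_{j-1}\le2\omega^2(t_j-t_{j-1})=2\omega^2|De_j|^2$. Therefore
\begin{equation}\label{eta}
\E\eta_j\le12j\kappa_4 .
\end{equation}

For $j<k$, set $G_{jk}=\langle e_j,z_k\rangle$. As $Y_{jk}=\langle Dz_j,z_k\rangle$ and $\E'(|x_j|^2-1)^2\le t^2+2\kappa_4$,
\[
\E(Y_{jk}-G_{jk})^2=\E t+\E(|x_j|-1)^2\le\E(t+t^2)+2\kappa_4\le2\E\eta_{j-1}+2\kappa_4 .
\]

For the diagonal, let $B=(I-P)D(I-P)$ and $V=\langle z_j,Bz_j\rangle-\tr B$. Then $V=\E'[Y_{jj}\mid(I-P)z_j]$ and $\E'(Y_{jj}-V)^2=2w$, where
\[
w=1-\|B\|_{\HS}^2\le\min(1,2t)\le\tfrac43\eta_{j-1}.
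\]
Gaussian integration by parts shows that, under $\E'$, (F1) applies to $V/\sqrt2$ with the kernel $|Bz_j|^2$. Let $G_{jj}$ be the conditional quantile transform of $V$ to $\N(0,2)$, using an independent randomization if $B=0$. Then
\[
\E'(V-G_{jj})^2\le2\E'(|Bz_j|^2-1)^2=2w^2+4\tr B^4\le2w+4\kappa_4 .
\]
The variables $Y_{jj}-V$ and $V-G_{jj}$ are orthogonal, so $\E(Y_{jj}-G_{jj})^2\le\frac{16}3\E\eta_{j-1}+4\kappa_4$. With \eqref{eta}, this gives the stated bound in both cases.

Finally, condition on $z_1,\dots,z_{k-1}$ and on the earlier randomizations. The variables $(G_{jk})_{j<k}$ are the coordinates of $P_{k-1}z_k$, while $G_{kk}$ depends on $z_k$ only through $(I-P_{k-1})z_k$. They are therefore independent, with the required laws. Hence $G$ is a GOE matrix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
By \eqref{reduction} and Lemma \ref{GS}, $\DD_2^2\le\sigma^2\kappa_4(\lambda)(64T_n-60n^2)$. This is the first inequality. By \eqref{Tn}, $64T_n-60n^2\le\frac{64}3n^3$. With $s_d(k)=|s(k)|\one_{|k|\le d}$, Young's inequality gives, as in \cite{NZ},
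\begin{equation}\label{young}
\tr S^4\le d\,\|s_d*s_d\|_{\ell^2(\Z)}^2\le d\Big(\sum_{|k|\le d}|s(k)|^{4/3}\Big)^3 .
\end{equation}
Since $\tr S^2\ge d$, the second inequality follows.
\end{proof}

\section{Proof of the upper bound in Theorem \ref{main}}

Order the pairs $(j,k)$, $1\le j\le k\le n$, by increasing value of $jk$, breaking ties arbitrarily. Among the pairs that precede $(j,k)$, those containing $k$ are of the form $\{i,k\}$ with $i<j$, and those containing $j$ are of the form $\{j,l\}$ with $l<k$.

We first bound what the preceding entries reveal about one weak rank-one term. Step 1 below is the erasure comparison behind \cite{AB,PW}, proved in the form that we need.

\begin{lemma}\label{spike}
Let $j\le k$ and $b\ge0$ satisfy $b^2\sqrt{jk}\le1/12$. Let $\zeta\sim\N(0,I_n)$ be independent of the GOE matrix $\Gamma$. Let $\mathcal O$ be generated by the variables $y_{il}=b\zeta_i\zeta_l+\Gamma_{il}$, for $(i,l)$ preceding $(j,k)$.
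\begin{itemize}
\item[(i)] If $j<k$, then $\|\E[\zeta_j\zeta_k\mid\mathcal O]\|_2\le C(\sqrt j\,b^2+\sqrt{jk}\,b^3)$.
\item[(ii)] If $U=\zeta_j^2-1$ or $U=(\zeta_j^2-1)^2-2$, then $\|\E[U\mid\mathcal O]\|_2\le C(\sqrt k\,b^2+b\one_{j<k})$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: erasures.} Let $\T$ be a $\sigma$-field, $t$ a $\T$-measurable variable, $\epsilon$ a random sign and $U\in L^2$. Let $g\sim\N(0,1)$ be independent of all these. We claim that $\|\E[U\mid\T,t\epsilon+g]\|_2$ does not decrease if $y=t\epsilon+g$ is replaced by an observation that reveals $\epsilon$ with probability $\min(1,t^2)$, using an independent coin, and is blank otherwise.

Work conditionally on $\T$. Since $\E[U\mid\epsilon]$ is affine in $\epsilon$, it suffices to show that $\Var(\E[\epsilon\mid y])\le\min(1,t^2)\Var(\epsilon)$. Let $q_\pm$ be the densities of $\N(\pm t,1)$ and $q$ that of $y$. By Bayes' formula and the Cauchy--Schwarz inequality,
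\[
\E\Var(\epsilon\mid y)=\Var(\epsilon)\int\frac{q_+q_-}{q}\ge\Var(\epsilon)\Big(\int\sqrt{q_+q_-}\Big)^2=e^{-t^2}\Var(\epsilon).
\]
The claim follows from $1-e^{-t^2}\le\min(1,t^2)$.

\emph{Step 2: percolation.} Consider the graph on $\{1,\dots,n\}$ whose edges are the off-diagonal pairs preceding $(j,k)$, and let $A$ be its adjacency matrix. The vertices $j$ and $k$ have degrees at most $k$ and $j$ respectively. Every edge $\{i,l\}$ has $il\le jk$, so $\sum_lA_{il}l^{-1/2}\le2\sqrt{jk}\,i^{-1/2}$. By the Schur test, $\|A\|_{\op}\le2\sqrt{jk}$, and hence $3b^2\|A\|_{\op}\le1/2$.

Given $\zeta$, declare each edge $\{i,l\}$ open independently with probability $\min(1,b^2\zeta_i^2\zeta_l^2)$. Write $i\leftrightarrow l$ if $i$ and $l$ lie in the same open cluster. A union bound over self-avoiding paths, with $\E\zeta_i^4=3$, gives
\begin{equation}\label{paths}
\E[\zeta_i^2\zeta_l^2\one_{i\leftrightarrow l}]\le3\sum_{p\ge0}(3b^2)^p(A^p)_{il}\qquad\text{for all }i,l .
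\end{equation}
Suppose that $|\zeta_i|$ and $|\zeta_l|$ have been added to the conditioning. By Step 1, we may then replace $y_{il}$ by the state of the edge and, if it is open, the sign of $\zeta_i\zeta_l$. This can be done for one edge after another.

\emph{Step 3: proof of (i).} Add all the $|\zeta_i|$ to the conditioning and replace all the edges. On each cluster, $\zeta$ is then known up to a sign, and these signs are independent and uniform. The conditional expectation of $\zeta_j\zeta_k$ becomes $\zeta_j\zeta_k\one_{j\leftrightarrow k}$. We have $A_{jk}=0$, $(A^2)_{jk}\le j$ and, by the degree bounds, $(A^p)_{jk}\le\sqrt{jk}\,\|A\|_{\op}^{p-2}$ for $p\ge3$. So the right side of \eqref{paths} is at most $C(jb^4+jkb^6)$ for $(i,l)=(j,k)$.

\emph{Step 4: proof of (ii).} Add the $|\zeta_i|$, $i\ne j$, to the conditioning and replace the edges that do not contain $j$. Let $\T$ be generated by all the resulting observations that do not involve the vertex $j$. It is independent of $\zeta_j$. Let $J$ be the set of neighbors of $j$. For each open cluster $K$ of the graph without $j$, put $a_K^2=\sum_{l\in K\cap J}\zeta_l^2$.

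Condition on $\T$. After rotating $(y_{jl})_{l\in J}$ and discarding coordinates that are pure noise, the remaining observations are the variables $b\zeta_ja_K\epsilon_K+g_K$, together with $y_{jj}$ if $j<k$. Here the $\epsilon_K$ are uniform signs and the $g_K$ are standard normal, all independent of each other and of $\zeta_j$. Let $q_x$ be the joint density of these observations given $\zeta_j=x$, and let $q=\int q_x\,\N(0,1)(dx)$.

The squared Hellinger distance $h^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$ is convex, is subadditive over products, and is bounded by the $\chi^2$ divergence. Between $\frac12\N(t,1)+\frac12\N(-t,1)$ and $\N(0,1)$, it is thus at most $\min(2,\cosh(t^2)-1)\le Ct^4$. Between $\N(t,2)$ and $\N(0,2)$ it is at most $t^2$. Consequently,
\[
h^2(q_x,q_0)\le Cx^4M,\qquad h^2(q_x,q)\le C(1+x^4)M,\qquad M:=b^4\sum_Ka_K^4+b^2\one_{j<k}.
\]
Since $U=U(\zeta_j)$ is centered, its posterior mean is $q^{-1}\int U(x)(q_x-q)\,\N(0,1)(dx)$. Factor $q_x-q=(\sqrt{q_x}-\sqrt q)(\sqrt{q_x}+\sqrt q)$ and use $\int(\sqrt{q_x}+\sqrt q)^2\,\N(0,1)(dx)\le4q$. By the Cauchy--Schwarz inequality, the second moment of the posterior mean, given $\T$, is at most
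\[
4\int U(x)^2h^2(q_x,q)\,\N(0,1)(dx)\le CM .
\]
Finally, \eqref{paths} gives $\E\sum_Ka_K^4\le3\sum_p(3b^2)^p\langle\one_J,A^p\one_J\rangle\le6k$.
\end{proof}

For the rest of this section, $\gamma_{jk}=\gamma_{jk}^{\theta_0}$. Given $j\le k$, call an index $a$ \emph{small} if $jk\mu_a^4\le\theta_0$, and \emph{large} otherwise. Put
\[
u_{jk}=\sum_{a\text{ small}}\mu_a^4,\qquad\delta_{jk}=ju_{jk}\min(1,ku_{jk}).
\]
Small indices satisfy $j\mu_a^2\le1$. Hence
\begin{equation}\label{split}
\beta_j=ju_{jk}+\gamma_{jk},\qquad\sqrt j\sum_{a\text{ small}}\mu_a^3\le\alpha_j .
\end{equation}

\begin{proposition}\label{coupling}
If $|\mu|^2\le1/2$ or $|\mu|=1$, then $Y=Y^\mu$ can be coupled with a GOE matrix $G$ so that, for all $j\le k$,
\[
\E(Y_{jk}-G_{jk})^2\le C(\alpha_j^2+\gamma_{jk}+\delta_{jk})\le2C\beta_j .
\]
\end{proposition}

\begin{proof}
The second inequality follows from \eqref{elem} and \eqref{split}. In Steps 1--3 we assume $\tau=1-|\mu|^2\ge1/2$.

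\emph{Step 1: the coupling.} For $j\le k$, let $\F=\F_{jk}$ be generated by the entries of $Y$ that precede $(j,k)$. The conditional law of $Y_{jk}$ given $\F$ has no atoms. Let $G_{jk}$ be the image of $Y_{jk}$ under the increasing map that sends this law to $\N(0,1+\one_{j=k})$. Then $G_{jk}$ is independent of $\F$, and the preceding entries of $G$ are $\F$-measurable. So $G$ is a GOE matrix. Since the increasing map is optimal,
\[
\|Y_{jk}-G_{jk}\|_2=\ww(Y_{jk},G_{jk}\mid\F)=:\ww .
\]

Let $a$ be small, and add all $\zeta^{a'}$, $a'\ne a$, to $\F$. Subtracting their contribution from $Y$ leaves the observations of Lemma \ref{spike}, with $\zeta=\zeta^a$ and $b=\mu_a/\sqrt\tau$. Here $b^2\sqrt{jk}\le2\sqrt{\theta_0}\le1/12$. The bounds of that lemma thus hold for conditional expectations given the enlarged $\sigma$-field, and therefore also given $\F$.

\emph{Step 2: the case $j<k$.} Let $\F'$ be generated by $\F$ and $(z_l)_{l\ne k}$. Let $V$ be the matrix with rows $Dz_i$, $i<j$. The entries in $\F$ that involve $z_k$ form the vector $Vz_k+\sqrt\tau(\Gamma_{ik})_{i<j}$. So, given $\F'$, $z_k$ has law $\N(\hat z,I-Q)$, where
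\[
Q=V^T(VV^T+\tau I)^{-1}V,\qquad0\le Q\le I,\qquad Q\le2V^TV .
\]
(For $j=1$, $Q=0$ and $\hat z=0$.) The pair $(\hat z,Q)$ is independent of $z_j$, and $\hat z\sim\N(0,Q)$ given $(z_l)_{l\ne k}$. It follows that, given $\F'$, $Y_{jk}$ has law $\N(m,1+v)$, where
\[
m=\langle Dz_j,\hat z\rangle,\quad v=v_1-v_2,\quad
v_1=\sum_a\mu_a^2\big((\zeta^a_j)^2-1\big),\quad v_2=\langle Dz_j,QDz_j\rangle .
\]
For $p\le6$ we have $\|Q_{aa}\|_p\le C\min(1,j\mu_a^2)$, and so $\|v_2\|_p\le C\|\tr DQD\|_p\le C\beta_j$. Given $(z_l)_{l\ne k}$, $m$ has law $\N(0,v_2)$. Also $\|v_1\|_p\le C\sqrt{\kappa_4}$. By \eqref{elem},
\[
\|m\|_6+\|v\|_6\le C\sqrt{\beta_j}.
\]
Coupling $m+\sqrt{1+v}\,\xi$ with $\xi$ gives the first estimate below. Lemma \ref{mixture}, applied conditionally on $\F$, gives the second:
\begin{equation}\label{two}
\ww^2\le C\beta_j,\qquad
\ww\le C\big(\|\E[m\mid\F]\|_2+\|\E[v_1\mid\F]\|_2+\beta_j\big).
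\end{equation}

Both $m$ and $v_1$ are sums over $a$. The large indices contribute at most $C\sqrt{\gamma_{jk}}$ to the second estimate, because
\[
\Big\|\sum_{a\text{ large}}\mu_a\zeta^a_j\hat z_a\Big\|_2^2=\sum_{a\text{ large}}\mu_a^2\,\E Q_{aa}\le2\gamma_{jk},
\qquad\sum_{a\text{ large}}\mu_a^4\le\gamma_{jk}.
\]
For the small indices, note that $\E[\zeta^a_j\hat z_a\mid\F]=\E[\zeta^a_j\zeta^a_k\mid\F]$. By the triangle inequality, Lemma \ref{spike} and \eqref{split}, they contribute at most
\[
C\sum_{a\text{ small}}\big(\sqrt j\,\mu_a^3+\sqrt{jk}\,\mu_a^4\big)\le C\big(\alpha_j+\sqrt{jk}\,u_{jk}\big).
\]
Since $\beta_j^2\le2jku_{jk}^2+2\gamma_{jk}$, \eqref{two} yields
\[
\ww^2\le C\min\big(ju_{jk}+\gamma_{jk},\ \alpha_j^2+jku_{jk}^2+\gamma_{jk}\big)\le C(\alpha_j^2+\gamma_{jk}+\delta_{jk}).
\]

\emph{Step 3: the case $j=k$.} We have $Y_{jj}=\sum_a\mu_aU_a+\sqrt\tau\,\Gamma_{jj}$ with $U_a=(\zeta_j^a)^2-1$. Let the $g_a$ be new independent standard normal variables. Replacing every $U_a$ by $\sqrt2g_a$ in this sum produces a $\N(0,2)$ variable independent of $\F$. We bound the cost of the replacements in $\ww(\cdot,\cdot\mid\F)$.

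Replace all the large indices at once. They satisfy $j\mu_a^2>\sqrt{\theta_0}$, so the squared cost is at most $4\sum_{a\text{ large}}\mu_a^2\le C\gamma_{jj}$.

Replace the small indices one at a time. For the index $a$, add $\zeta^{a'}$ and $g_{a'}$, $a'\ne a$, to $\F$. The other summands are then known, and we must compare $\mu_aU_a+\sqrt\tau\,\Gamma_{jj}$ with $\N(0,\omega^2)$, where $\omega^2=2\tau+2\mu_a^2\in[1,2]$. Apply Lemma \ref{mixture} conditionally, with
\[
m=\mu_aU_a/\omega,\qquad v=-2\mu_a^2/\omega^2,\qquad m^2+v=\mu_a^2(U_a^2-2)/\omega^2 .
\]
By Lemma \ref{spike}(ii), the cost is at most $C\sqrt j\,\mu_a^3$. Summing and using \eqref{split}, we obtain $\ww\le C(\alpha_j+\sqrt{\gamma_{jj}})$.

\emph{Step 4: the case $|\mu|=1$.} Choose $\mu_*$ such that $\tau_*:=\sum_{\mu_a\le\mu_*}\mu_a^2\ge1/2$ and $\sum_{\mu_a\ge\mu_*}\mu_a^2\ge1/2$. Then $\alpha_j\ge\frac12\min(1,\sqrt j\mu_*)$. Apply Lemma \ref{GS} to the vector $(\mu_a/\sqrt{\tau_*})_{\mu_a\le\mu_*}$. It replaces the corresponding part of the sum \eqref{Y} by $\sqrt{\tau_*}$ times a GOE matrix, independently of the other part. The mean square error at $(j,k)$ is at most $\min(8,64j\mu_*^2)\le256\alpha_j^2$. Steps 1--3 apply to the resulting matrix. Deleting coordinates of $\mu$ does not increase $\alpha_j$, $\gamma_{jk}$ or $\delta_{jk}$, so the triangle inequality completes the proof.
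\end{proof}

The term $\delta_{jk}$ is absorbed by the other two once we sum against the weights.

\begin{lemma}\label{absorb}
For $\mu=\lambda$, we have $\sum_{j\le k}\rho_j\rho_k\delta_{jk}\le C\Phi_{\theta_0}$.
\end{lemma}

\begin{proof}
Write $u_{jk}=u'_{jk}+w_{jk}$, where $u'_{jk}$ collects the small indices with $k\lambda_a^2\le1$. By \eqref{split}, $\sqrt{jk}\,u'_{jk}\le\alpha_j$. Since $u_{jk}\le2\max(u'_{jk},w_{jk})$ and $\min(1,x)\le\sqrt x$,
\[
\delta_{jk}\le4\alpha_j^2+4j\sqrt k\,w_{jk}^{3/2}.
\]
For the last term we use
\[
2\rho_j\rho_k\,j\sqrt k\,w_{jk}^{3/2}\le\rho_j^2\,j^{5/2}k^{-1/2}w_{jk}^2+\rho_k^2\,k^{3/2}j^{-1/2}w_{jk}.
\]
An index counted in $w_{jk}$ satisfies $jk\lambda_a^4\le1$ and $j\lambda_a^2\le1<k\lambda_a^2$. Using $\sum_{i\le x}i^{-1/2}\le2\sqrt x$, and Minkowski's inequality in the first line, we get
\begin{align*}
\Big(\sum_{k:\,k\ge j}k^{-1/2}w_{jk}^2\Big)^{1/2}&\le\sum_{j\lambda_a^2\le1}\sqrt2\,j^{-1/4}\lambda_a^3\le\sqrt2\,j^{-3/4}\alpha_j,\\
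\sum_{j:\,j\le k}j^{-1/2}w_{jk}&\le2k^{-1/2}b_k,\qquad\text{where } b_k=\sum_{k\lambda_a^2>1}\lambda_a^2 .
\end{align*}
Therefore $\sum_{j\le k}\rho_j\rho_kj\sqrt k\,w_{jk}^{3/2}\le\sum_ll\rho_l^2(\alpha_l^2+b_l)$. There are at least $l/2$ integers $i\in[l/2,l]$. Each satisfies $\rho_i\ge\rho_l$, $\alpha_i^2\ge\alpha_l^2/2$ and $\gamma_{il}\ge b_l/2$. So the last sum is at most $4\Phi_{\theta_0}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Insert the coupling of Proposition \ref{coupling}, with $\mu=\lambda$, in \eqref{reduction}, and apply Lemma \ref{absorb}.
\end{proof}

\section{Proof of the lower bound in Theorem \ref{main}}

Fix $j\le k\le n$. Let $\dd_p(\mu)$ be the $d_{{\rm W}_p}$ distance between the upper left $j\times k$ corners of $Y^\mu$ and of a GOE matrix $G$. We begin with two lemmas, one for moderate eigenvalues and one for outlying eigenvalues.

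\begin{lemma}\label{poly}
Assume $|\mu|\le1$ and $j\max_a\mu_a^2\le1$, and put $\psi(\mu)=j\kappa_3^2+j\kappa_4\min(1,k\kappa_4)$. Then
\[
\dd_1(\mu)\,\dd_2(\mu)\ge c\,jk\,\psi(\mu).
\]
\end{lemma}

\begin{proof}
For a $j\times k$ matrix $B$, let $A$ consist of its first $j$ columns, and set
\[
H=BB^T-(k+1)I_j,\qquad P_3(B)=\tr(AH),\qquad P_4(B)=\|H\|_{\HS}^2 .
\]
Let $\Delta_p$ be the expectation of $P_p$ at the corner of $Y^\mu$ minus its expectation at the corner of $G$.

For $p\ge3$, a joint cumulant of $p$ entries of $Y^\mu$ equals $\kappa_p$ times the joint cumulant of the corresponding products $\zeta_i\zeta_l$. By the diagram formula, the latter is an integer between $0$ and $2^{p-1}(p-1)!$. It is at least $1$ if the entries are the steps of a closed walk. The two matrices are centered with equal covariances, so their moments of order $3$ and $4$ differ exactly by these cumulants. Hence
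\begin{equation}\label{gaps}
\Delta_3\ge j^2k\kappa_3,\qquad j^2k^2\kappa_4\le\Delta_4\le48j^2k^2\kappa_4 .
\end{equation}

Put $h=j\sqrt{k(1+k\kappa_4)}$ and
\[
\omega(B)=1+\|A\|_{\HS}/j+\|H\|_{\HS}/h+\|B\|_{\op}/\sqrt k .
\]
We claim that $\|\omega\|_8\le C$ at both corners. We have $\E\|A\|_{\HS}^2=j(j+1)$. At the corner of $G$, the entries of $H$ are centered with variance at most $Ck$. By \eqref{gaps}, $\E\|H\|_{\HS}^2\le Ch^2$ at both corners. Equivalence of moments handles these two terms. Next, (F3) shows that $\|A\|_{\op}$ is at most $C\sqrt j$ in $L^8$. Given $z_1,\dots,z_j$, the other columns of the corner of $Y^\mu$ are independent centered Gaussian vectors with covariance
\[
\Sigma=I_j+\sum_a\mu_a^2\big(\xi^a(\xi^a)^T-I_j\big),\qquad\xi^a=(\zeta^a_i)_{i\le j}.
\]
As $j\kappa_4\le1$, (F3) bounds $\|\Sigma\|_{\op}$ by $C$ in $L^8$. So $\|B\|_{\op}$ is at most $C\sqrt k$ in $L^8$. This includes $G=Y^0$, and the claim follows.

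For two matrices $B,B'$, write $\bar\omega=\max(\omega(B),\omega(B'))$. From $\|H-H'\|_{\HS}\le(\|B\|_{\op}+\|B'\|_{\op})\|B-B'\|_{\HS}$ we get
\[
|P_p(B)-P_p(B')|\le L_p\,\bar\omega^2\|B-B'\|_{\HS},\qquad L_3=3h,\quad L_4=4h\sqrt k .
\]
For $t>0$, let $\tilde P$ be an $L_pt$-Lipschitz function that agrees with $P_p$ on $\{\omega^2\le t\}$. The increment of $P_p-\tilde P$ between $B$ and $B'$ vanishes unless $\bar\omega^2>t$. It is therefore at most $2L_pt^{-1}\bar\omega^4\|B-B'\|_{\HS}$. Use an optimal ${\rm W}_1$ coupling for $\tilde P$ and an optimal ${\rm W}_2$ coupling for $P_p-\tilde P$. This gives $\Delta_p\le L_p(t\dd_1+C\dd_2/t)$. Optimizing in $t$ and using \eqref{gaps}, we obtain
\[
\dd_1\dd_2\ge c\,j^2k\,\frac{\kappa_3^2+k\kappa_4^2}{1+k\kappa_4}.
\]
This proves the lemma if $k\kappa_4\le1$. If $k\kappa_4>1$, use also $\kappa_3^2\le\kappa_4$.
\end{proof}

\begin{lemma}\label{outliers}
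If $1\le m\le j/1200$ and $jk\lambda_m^4>\theta_1$, then $\dd_1(\lambda)^2\ge c\,jk\,b$, where $b=\sum_{a\le m}\lambda_a^2\min(1,j\lambda_a^2)$.
\end{lemma}

\begin{proof}
Let $p=\lfloor j/2\rfloor$ and $q=k-p$, so that $p-m\ge j/4$ and $q-1\ge k/4$. Keep the block $B$ formed by the rows $1,\dots,p$ and the columns $p+1,\dots,k$. The function
\[
F(B)=\sup\Big(\sum_{a\le m}\big(|B^Te_a|-\sqrt{q-1}\big)_+^2\Big)^{1/2},
\]
where the supremum is over orthonormal families $e_1,\dots,e_m$ in $\R^p$, is $1$-Lipschitz.

Consider first the block of $G$. We have $F\le\sqrt m(\|B\|_{\op}-\sqrt{q-1})_+$. By (F3) and the Poincar\'e inequality, $\E F\le\sqrt m(\sqrt p+2)\le\sqrt{mj}$. For $a\le m$, both $k\lambda_a^2$ and $jk\lambda_a^4$ exceed $\sqrt{\theta_1}=10^4$. So $kb\ge10^4m$, and $\E F\le\sqrt{jkb}/100$.

For the block of $Y^\lambda$, take for $e_1,\dots,e_m$ the Gram--Schmidt orthonormalization of the vectors $(\zeta_i^a)_{i\le p}$, $a\le m$. Then $|B^Te_a|$ has the law of $V_a\chi_q$, where
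\[
V_a^2=\lambda_a^2\chi^2_{p-a+1}+\sum_{a'>a}\lambda_{a'}^2g_{a'}^2,
\]
and the chi variables and the standard normal variables $g_{a'}$ are independent. The variable $V_a$ is a $\lambda_a$-Lipschitz function of a standard Gaussian vector. With $t=\sum_{a\le m}\lambda_a^2$, the Poincar\'e inequality gives $\E\chi_q\ge\sqrt{q-1}$ and $(\E V_a)^2\ge1-t+j\lambda_a^2/4$. Hence
\[
\E V_a-1\ge\sqrt{1+j\lambda_a^2/4}-1-t\ge\tfrac1{12}\min(j\lambda_a^2,\sqrt j\lambda_a)-t .
\]
By Jensen's inequality and the triangle inequality, $\E F\ge\sqrt{q-1}\,\big(\sqrt{jb}/12-\sqrt m\,t\big)$. Moreover,
\[
t^2\le2\sum_{a\le m,\ j\lambda_a^2>1}\lambda_a^2+2m\sum_{a\le m,\ j\lambda_a^2\le1}\lambda_a^4\le2b,
\]
so that $\sqrt m\,t\le\sqrt{jb}/24$. Thus $\E F\ge\sqrt{jkb}/48$. Comparing the two expectations proves the lemma.
\end{proof}

\begin{proposition}\label{corner}
For all $j\le k\le n$, we have $\dd_1(\lambda)^2\ge c\,jk\,\big(\alpha_j(\lambda)^2+\gamma_{jk}^{\theta_1}(\lambda)\big)$.
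\end{proposition}

\begin{proof}
Let $M$ be the number of indices with $jk\lambda_a^4>\theta_1$. If $M\le j/1200$ (case A), put $m=M$. Otherwise (case B), put $m=\lfloor j/2400\rfloor$. Let $\lambda'=(\lambda_a)_{a\le m}$ and $b=\beta_j(\lambda')$. Let $\mu=\varepsilon(\lambda_a)_{a>m}$ with $\varepsilon=10^{-3}$. By Lemma \ref{outliers}, or trivially if $m=0$,
\begin{equation}\label{b}
jkb\le C\dd_1(\lambda)^2 .
\end{equation}

We first compare $\dd_1(\mu)$ with $\dd_1(\lambda)$. The matrix $Y^{\varepsilon\lambda}$ has the law of $\varepsilon Y^\lambda+\sqrt{1-\varepsilon^2}\,\Gamma$, and the same operation preserves the GOE. So $\dd_1(\varepsilon\lambda)\le\dd_1(\lambda)$. On the other hand, $Y^{\varepsilon\lambda}$ is obtained from $Y^\mu$ by replacing $\Gamma$ in \eqref{Y} with an independent copy of $Y^\nu$, where $\nu=\varepsilon\lambda'/\sqrt{1-|\mu|^2}$. Here $|\nu|^2\le1/2$ and $\beta_j(\nu)\le b$. Proposition \ref{coupling}, applied to $\nu$, and \eqref{b} give
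\begin{equation}\label{compare}
\dd_1(\mu)\le\dd_1(\varepsilon\lambda)+C\sqrt{jkb}\le C\dd_1(\lambda).
\end{equation}

Next we check that
\begin{equation}\label{check}
j\max_a\mu_a^2\le1\qquad\text{and}\qquad\dd_2(\mu)^2\le Cjk\,\psi(\mu).
\end{equation}
In case A, $jk\mu_a^4\le\varepsilon^4\theta_1\le\theta_0$ for all $a$. Every index is then small at every entry of the corner, and Proposition \ref{coupling} bounds each mean square error by $C\psi(\mu)$. In case B, $\lambda_{m+1}^2\le1/(m+1)\le2400/j$, which gives the first inequality. Also $M-m\ge j/2400$, so $k\kappa_4(\mu)\ge\varepsilon^4\theta_1/2400$. It follows that
\begin{equation}\label{caseB}
\beta_j(\mu)=j\kappa_4(\mu)\le C\psi(\mu),
\end{equation}
and the second bound of Proposition \ref{coupling} completes the proof of \eqref{check}.

Lemma \ref{poly} and \eqref{check} give $\dd_1(\mu)^2\ge cjk\psi(\mu)$. With \eqref{b} and \eqref{compare}, we get
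\[
\dd_1(\lambda)^2\ge c\,jk\,\big(b+\psi(\mu)\big).
\]
By \eqref{elem}, $\alpha_j(\lambda)\le\sqrt b+\varepsilon^{-3}\sqrt j\,\kappa_3(\mu)$. In case A, $\gamma_{jk}^{\theta_1}(\lambda)=b$. In case B, $\gamma_{jk}^{\theta_1}(\lambda)\le b+\varepsilon^{-4}j\kappa_4(\mu)$, and \eqref{caseB} applies. In both cases, $\alpha_j(\lambda)^2+\gamma_{jk}^{\theta_1}(\lambda)\le C(b+\psi(\mu))$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
In \eqref{reduction}, discard the indices with $\rho_j=0$. A coupling of the weighted matrices is then a coupling of $Y^\lambda$ and $G$ on the remaining indices. Fix such a coupling, and let $N_{jk}$ be the Hilbert--Schmidt norm of the $j\times k$ corner of $Y^\lambda-G$. With $\pi_j=\rho_j-\rho_{j+1}\ge0$ and $\rho_{n+1}=0$,
\[
\sum_{i,l}\rho_i\rho_l(Y^\lambda_{il}-G_{il})^2=\sum_{j,k}\pi_j\pi_kN_{jk}^2 .
\]
Put $\varphi_{jk}=\varphi_{kj}=\alpha_j^2+\gamma_{jk}^{\theta_1}$ for $j\le k$. This array is nondecreasing in each index. By Jensen's inequality and Proposition \ref{corner},
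\begin{align*}
\Big(\E\Big[\Big(\sum_{j,k}\pi_j\pi_kN_{jk}^2\Big)^{1/2}\Big]\Big)^2
&\ge\sum_{j,k}\pi_j\pi_k(\E N_{jk})^2\ge c\sum_{j,k}\pi_j\pi_k\,jk\,\varphi_{jk}\\
&\ge c\sum_{j,k}\pi_j\pi_k\sum_{i\le j,\,l\le k}\varphi_{il}=c\sum_{i,l}\rho_i\rho_l\varphi_{il}\ge c\,\Phi_{\theta_1}.
\end{align*}
Taking the infimum over couplings gives $\DD_1^2\ge c\sigma^2\Phi_{\theta_1}$.
\end{proof}

\section{Proof of Corollary \ref{cor}}

\begin{proof}
(1) The hypothesis gives $jk\lambda_a^4\le\theta_0$ for all $j,k\le n$ and all $a$. So $\gamma_{jk}^\theta=0$ for both thresholds, and $\alpha_j=\sqrt j\,\kappa_3$. Hence $\Phi_{\theta_0}=\Phi_{\theta_1}\asymp\kappa_3^2T_n$. It remains to note that $\sigma\kappa_3=d^{-1/2}\tr S^3/\tr S^2$.

(2) We have $1\le\sigma\le\|s\|_{\ell^{4/3}(\Z)}$ and, by \eqref{young}, $\kappa_4\le\|s\|^4_{\ell^{4/3}(\Z)}/d$. The upper bound follows from \eqref{elem}. The indices with $\lambda_a^2<1/(2d)$ carry at most half of $\sum\lambda_a^2=1$. Hence $\alpha_j\ge\frac12\min(1,\sqrt{j/(2d)})$, which gives the lower bound.

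(3) Szeg\H{o}'s theorem for measures \cite{TZ} states that $n^{-1}\sum_jF(\rho_j)\to\int_0^1F(f(x))\,dx$ for every continuous $F$ with compact support. The quantile functions therefore converge: $\rho_{\lceil xn\rceil}\to f^*(x)$ for almost every $x\in(0,1)$. Since $\rho_{\lceil xn\rceil}\le1/x$, dominated convergence gives $n^{-1}\sum_{j\ge xn}\rho_j\to\int_x^1f^*$ for every $x\in(0,1)$. These quantities are at most $1$, and the integral of their square over $x$ is $T_n/n^3$. A second use of dominated convergence gives the limit. It is positive exactly when $\int f>0$. The remaining assertions follow from (2).

(4) If $n\lambda_1^2\le1/32$, use (1) and $T_n\le n^3$. When $\int f>0$, (3) and \eqref{Tn} also give $\inf_nT_n/n^3>0$. If $n\lambda_1^2>1/32$, then $\sigma n^{3/2}\kappa_3\ge32^{-3/2}$, so the right side is of order one and the upper bound is trivial. In this case $\alpha_j\ge c\sqrt j\,n^{-3/2}$ for $j\le n$. Theorem \ref{main} then gives $\DD_1^2\ge cT_n/n^3$, which proves the lower bound.
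\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AB} E. Abbe and E. Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30 (2020).

\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33 (2005).

\bibitem{BN} F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111 (2012).

\bibitem{BBH21} M. Brennan, G. Bresler and B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011.

\bibitem{BBH22} M. Brennan, G. Bresler and B. Huang. Threshold for detecting high dimensional geometry in anisotropic random geometric graphs. arXiv:2206.14896.

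\bibitem{BBN} M. Brennan, G. Bresler and D. Nagaraj. Phase transitions for detecting latent geometry in random graphs. \emph{Probab. Theory Related Fields} 178 (2020).

\bibitem{BH} G. Bresler and A. Harbuzova. Computational equivalence of spiked covariance and spiked Wigner models via Gram--Schmidt perturbation. arXiv:2503.02802.

\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan and M. Z. R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49 (2016).

\bibitem{BG} S. Bubeck and S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.} (2018).

\bibitem{EM} R. Eldan and D. Mikulincer. Information and dimensionality of anisotropic random geometric graphs. In \emph{Geometric Aspects of Functional Analysis, Israel Seminar 2017--2019}. Springer, 2020.

\bibitem{FK} X. Fang and Y. Koike. New error bounds in multivariate normal approximations via exchangeable pairs with applications to Wishart matrices and fourth moment theorems. arXiv:2004.02101.

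\bibitem{GO} R. E. Gaunt and F. Ouimet. Stein's method for the symmetric matrix normal distribution with an application to the approximation of the Wishart law. arXiv:2606.28678.

\bibitem{JL} T. Jiang and D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} 28 (2015).

\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25 (2015).

\bibitem{M} D. Mikulincer. A CLT in Stein's distance for generalized Wishart matrices and higher order tensors. \emph{Int. Math. Res. Not.} (2022).

\bibitem{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

\bibitem{NPu} I. Nourdin and F. Pu. Gaussian fluctuation for Gaussian Wishart matrices of overall correlation. arXiv preprint, March 2021.

\bibitem{NZ} I. Nourdin and G. Zheng. Asymptotic behavior of large Gaussian correlated Wishart matrices. arXiv:1804.06220.

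\bibitem{PW} Y. Polyanskiy and Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.

\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6 (1996).

\bibitem{TZ} E. E. Tyrtyshnikov and N. L. Zamarashkin. Toeplitz eigenvalues for Radon measures. \emph{Linear Algebra Appl.} 343--344 (2002).

\bibitem{V} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
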